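\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bf Arbitrarily Precise Compositional Abstractions of Nearly Optimal Size
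for Small-Gain Networks of Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of incrementally stable stochastic differential equations can be
abstracted one component at a time. In the construction of Mallik, Soudjani,
Schmuck and Majumdar, however, the guaranteed error stays above a level set by
the noise, no matter how fine the grid is.

We remove this limit by using one finite Markov decision process per component,
interconnected along the original graph. We assume Lipschitz coefficients, convex
local Lyapunov functions with bounded Hessians, a linear small-gain condition, and
either bounded trajectories or bounded diffusion coefficients. For every small
$\eps>0$, each closed loop of the sampled network or of the abstraction is then
matched by one of the other, with root mean square error at most $\eps$ in every
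component and at all times. Up to logarithmic factors, an $n$-dimensional
component uses $\eps^{-2n}$ states, and $\eps^{-n}$ states if its noise is
uniformly nondegenerate. Neither bound depends on the number of components. For
this notion of precision, which includes inputs and inter-sample times, the
exponent $2n$ is optimal in the worst case and the exponent $n$ is optimal for a
cube of initial states.
\end{abstract}

\section{Introduction}\label{sec:intro}

Abstraction-based synthesis replaces a continuous plant by a finite model, solves
the control problem on the model, and transfers the solution back. The size of a
grid is exponential in its dimension, so a large network has to be abstracted
component by component. Mallik, Soudjani, Schmuck and Majumdar~\cite{MSSM},
building on~\cite{ZEMAL}, did this for stochastic differential equations. Their
main result \cite[Thms.~4.2, 5.5 and 5.6]{MSSM} uses local Lyapunov functions and
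a small-gain type inequality to relate the network to a network of deterministic
grid models.

That result does not reach small errors. The admissible error is bounded from
below by a term for the noise and a term for the motion of the neighbors between
samples \cite[Rem.~4.3]{MSSM}. A limit of this kind is inherent in deterministic
models, since no point is closer in root mean square to a random variable than its
standard deviation. It is natural to ask whether probabilistic local models can
reach every precision on an infinite horizon, and how many states they need.

We answer both questions for networks with Lipschitz coefficients and convex local
Lyapunov functions with bounded Hessians. Errors are measured per component in
root mean square, at all times. The matching works in both directions, keeps the
inputs close, and covers arbitrary randomized feedback.
\begin{enumerate}[(1)]
\item If the squared states are uniformly integrable, then the strict small-gain
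inequality at an error vector yields finite abstractions with every larger error
(Thm.~\ref{thm:main}). No noise term remains in this condition. The diffusion of a
component may depend on its neighbors, which is excluded in~\cite{MSSM}.
\item Suppose that a linear small-gain condition holds and that the trajectories
or the diffusion coefficients are bounded. With a sampling time of order
$\eps^2$, precision $\eps$ is reached with $(C\eps^{-2}\log(1/\eps))^{n}$ states
for an $n$-dimensional component. For a component with uniformly nondegenerate
noise, $(C\eps^{-1}\log(1/\eps))^{n}$ states suffice (Cor.~\ref{cor:size}). The
constant $C$ does not depend on the size of the network.
\item Neither exponent can be lowered by any network of finite Markov decision
processes on the same graph with a common sampling time (Thm.~\ref{thm:lower}).
The exponent $n$ is needed just to cover a cube of initial states. The exponent
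$2n$ is needed for an explicit cascade of two components.
\end{enumerate}
Nondegenerate noise, which is the obstacle in~\cite{MSSM}, thus halves the
worst-case exponent. The proof rests on a coupling in which the noise of the plant
and that of the model are offset by half a step. The usual couplings advance both
systems together. We show that they need at least a constant times $\eps^{-2n}$
states even for an Ornstein--Uhlenbeck process (Prop.~\ref{prop:barrier}).

The closest later work on continuous-time networks is \cite{NSZ,NZ}, which builds
finite Markov decision processes from stochastic simulation functions. The
construction in~\cite{NZ} is for affine components whose inputs can cancel the
coupling. It bounds the probability of a deviation over a finite horizon, and the
bound contains the noise intensity. Discrete-time networks are treated
in~\cite{LSZ} and, through noise-free models, in the recent paper~\cite{SASJS}.
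For a single system, \cite{ZTA} reaches any precision with a model whose states
are input words and whose outputs are random variables. Markov chain
approximation of a single controlled diffusion is classical~\cite{KD}; see
\cite{BKPY} for recent results on optimal costs, and \cite{HY} for finite-horizon
approximation of It\^o processes in adapted Wasserstein distance. We know of no
earlier result that gives (2) or the lower bound with exponent $2n$.

Several of our tools are borrowed. Lemma~\ref{lem:split} restates the smoothing
and convolution properties of discrete Gaussians from lattice cryptography
\cite{MR,Regev,Peikert}. That a random walk can follow a Brownian motion much more
closely than step-by-step coupling suggests is known from~\cite{KMT}. Those
couplings look into the future, which feedback does not permit. The separation of
a local error into its mean and its fluctuation is due to Milstein~\cite{MT}. Our
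lower bound uses Lindeberg's replacement method and Stam's score
identity~\cite{Stam}, and it is related in spirit to memory lower bounds for
counting in streams \cite{BGW,AHNY}.

Sec.~\ref{sec:sys} introduces the networks and Sec.~\ref{sec:mdp} their
abstractions. Sec.~\ref{sec:equiv} defines the equivalence between the two and
explains the coupling. Sec.~\ref{sec:comp} states the upper and lower bounds. The
proofs are collected in the appendix.

\section{Stochastic Control Systems}\label{sec:sys}

\subsection{Notation}

For a vector, $|x|$ is the infinity norm and $|x|_2$ the Euclidean norm. For a
matrix, $|M|$ is the Frobenius norm. We write $\#X$ for the cardinality of $X$ and
$s_+=\max(s,0)$. For a random variable, $\|Z\|_p=(\EE|Z|^p)^{1/p}$ and
$\|Z\|=\|Z\|_2$. For a family $Z=(Z_i)_{i\in I}$, we set $\|Z\|_*=\max_i\|Z_i\|$.
The centered Gaussian density with covariance $v$ times the identity is $g_v$. A
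$\mathcal K_\infty$ function is an increasing homeomorphism of $\R_{\ge0}$.

One number $L\ge1$ bounds all local data. The letter $C$ denotes positive
constants that depend only on $L$ and may change from line to line.

\subsection{Networks}

Let $I$ be a finite set and let $\cN(i)\subseteq I\setminus\{i\}$ be the set of
neighbors of $i$. A \emph{network} $\Sigma$ is given by
\begin{equation}\label{eq:sde}
 d\xi_i(t)=f_i(\xi(t),\mu_i(t))\,dt+\sigma_i(\xi(t))\,dB_i(t),\qquad i\in I,
\end{equation}
and a set $X_0\subseteq\prod_i[-L,L]^{n_i}$ of initial states. The state $\xi_i$
lies in $\R^{n_i}$, and the input $\mu_i$ lies in a nonempty compact set
$U_i\subseteq[-L,L]^{m_i}$. The $B_i$ are independent Brownian motions of
dimension $r_i$. We assume $m_i\le L$ and $n_i\le r_i\le L$, adding zero columns
to $\sigma_i$ if necessary. The functions $f_i$ and $\sigma_i$ depend on $x$ only
through $x_i$ and the \emph{disturbance} $(x_j)_{j\in\cN(i)}$.

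\begin{assumption}[Lipschitz coefficients]\label{as:lip}
There are $L_{ij}\ge0$ with $\sum_jL_{ij}\le L$ such that, for all arguments,
$|f_i(0,u)|+|\sigma_i(0)|\le L$ and
\[
 |f_i(x,u)-f_i(x',u')|+|\sigma_i(x)-\sigma_i(x')|
 \le L|u-u'|+\textstyle\sum_jL_{ij}|x_j-x_j'|.
\]
\end{assumption}

A \emph{run} of $\Sigma$ from $a\in X_0$ is a pair $(\xi,\mu)$ that solves
\eqref{eq:sde} with $\xi(0)=a$, on any filtered probability space where $B$ is a
Brownian motion for the filtration and $\mu$ is progressively measurable. It is a
\emph{$\tau$-run} if $\mu$ has a constant value $u_k$ on each interval
$[k\tau,(k+1)\tau)$. Runs include the closed loops of all randomized,
history-dependent controllers.

\subsection{Lyapunov Functions and Tails}

\begin{assumption}[Local Lyapunov functions]\label{as:lyap}
For each $i$ there is a convex $C^1$ function $V_i:\R^{n_i}\to\R_{\ge0}$ with
$V_i(0)=0$, of class $C^2$ away from $0$, with the following properties.
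\begin{enumerate}[(i)]
\item $y^T\nabla^2V_i(z)y\le L|y|^2$ for all $y$ and all $z\ne0$.
\item $V_i(z)\ge\alpha_i(|z|^2)$ for a convex $\mathcal K_\infty$ function
$\alpha_i$ with $\alpha_i(1)\ge1/L$.
\item For all $u\in U_i$ and all $x,x'$ with $z=x_i-x_i'\ne0$, writing
$D=\sigma_i(x)-\sigma_i(x')$,
\[
 \nabla V_i(z)\cdot\big(f_i(x,u)-f_i(x',u)\big)
 +\tfrac12\mathrm{Tr}\big(D^T\nabla^2V_i(z)D\big)
 \le-\kappa_iV_i(z)+\gamma_i\big((|x_j-x_j'|^2)_{j\in\cN(i)}\big).
\]
Here $0<\kappa_i\le L$, and $\gamma_i\ge0$ is continuous, concave and
nondecreasing in each argument.
\end{enumerate}
\end{assumption}

These are the $\delta$-ISS-$M_2$ Lyapunov functions of \cite[Def.~2.3]{MSSM},
combined with the positive semidefinite, bounded Hessian that is used in
\cite[Lemma~2.6]{MSSM} and~\cite{ZEMAL} to estimate the effect of the noise.
Indeed, a convex function of $(x,x')$ that vanishes on the diagonal depends only
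on $x-x'$. A disturbance gain $\sigma_d$ as in~\cite{MSSM} is covered by
$\gamma_i(s)=\sigma_d(\sum_js_j)$. We require (iii) for all states of the
neighbors, but only for equal inputs.

We say that the \emph{linear small-gain condition} holds if, for all $i$,
\begin{equation}\label{eq:linear}
 \alpha_i(s)=\beta_is,\qquad \gamma_i(s)=\textstyle\sum_j\gamma_{ij}s_j,\qquad
 \kappa_i\beta_i-\sum_j\gamma_{ij}\ge1/L .
\end{equation}

In~\cite{MSSM} the trajectories are confined to a compact set. We use a weaker
condition. Let
\[
 \vartheta(R)=\sup\EE\big[|\xi_i(t)|^2\,\mathbf 1\{|\xi_i(t)|>R\}\big],
\]
where the supremum is over all runs, all $t\ge0$ and all $i\in I$.

\begin{assumption}[Tails]\label{as:tail}
$\vartheta(0)\le L^2$, and $\vartheta(R)\to0$ as $R\to\infty$.
\end{assumption}

\begin{lemma}\label{lem:tail}
Let Assumps.~\ref{as:lip} and~\ref{as:lyap} and condition \eqref{eq:linear} hold,
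and let $|\sigma_i|\le L$ for all $i$. Then $\vartheta(R)\le Ce^{-R^2/C}$. In
particular, Assump.~\ref{as:tail} holds once $L$ is replaced by a larger constant
that depends only on $L$.
\end{lemma}

\section{From Stochastic Control Systems to Markov Decision Processes}
\label{sec:mdp}

We first define the class of all abstractions, to which our lower bounds apply.

\begin{definition}\label{def:abs}
A \emph{finite abstraction} $\hat\Sigma$ of $\Sigma$ consists of a sampling time
$\tau>0$ and, for each $i$, a finite state set $\hat X_i$, an output map
$H_i:\hat X_i\to\R^{n_i}$, a nonempty finite input set $\hat U_i\subseteq U_i$,
and a transition kernel
$\delta_i(\,\cdot\mid\hat x_i,(\hat x_j)_{j\in\cN(i)},\hat u_i)$ on $\hat X_i$.
A \emph{run} of $\hat\Sigma$ from $\hat a$ is a sequence
$(\hat x_k,\hat u_k)_{k\ge0}$ with $\hat x_0=\hat a$, adapted to a filtration
$(\cA_k)$, such that, given $\cA_k$, the states $\hat x_{k+1,i}$ are independent
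and distributed according to the kernels $\delta_i$ at $(\hat x_k,\hat u_k)$.
\end{definition}

Our construction is a grid model of this type. The local model of $i$ uses the
dynamics of $i$ alone. As in~\cite{MSSM}, it reads the grid states of its
neighbors once per step.

\begin{definition}\label{def:grid}
Let $\tau\in(0,1)$, $R\ge1$ and $\lambda_i,\eta_i\in(0,1]$. The \emph{Gaussian
grid abstraction} has state sets
$\hat X_i=\{z\in\eta_i\Z^{n_i}:|z|\le5LR\}$ and outputs $H_i(z)=z$. The input set
$\hat U_i$ is a maximal $\sqrt\tau$-separated subset of $U_i$. Let $A_i(x)$ be the
matrix $\sigma_i(x)\sigma_i(x)^T$ with all eigenvalues below $\lambda_i^2$ raised
to $\lambda_i^2$. In state $x$ and under input $u$, component $i$ draws
$z\in\eta_i\Z^{n_i}$ with probability proportional to
\begin{equation}\label{eq:kernel}
 \exp\Big(-\frac1{2\tau}(z-\bar z)^TA_i(x)^{-1}(z-\bar z)\Big),
 \qquad \bar z=x_i+\tau f_i(x,u),
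\end{equation}
and moves to $\Pi_iz$. Here $\Pi_iz=z$ if $|z|\le5LR$. Otherwise $\Pi_iz$ is a
fixed grid point nearest to $5L(R-\eta_i)z/|z|$.
\end{definition}

The map $\Pi_i$ is chosen so that truncation cooperates with the Lyapunov
function.

\begin{lemma}\label{lem:clip}
Under Assump.~\ref{as:lyap}, let $z\in\eta_i\Z^{n_i}$, $x\in\hat X_i$ and
$w\in\R^{n_i}$. Then $\Pi_iz\in\hat X_i$,
\[
 |\Pi_iz-z|\le|z-x|+6L\eta_i,\qquad
 V_i(\Pi_iz-w)\le V_i(z-w)+C|w|^2\,\mathbf 1\{|w|>2R\}.
\]
\end{lemma}

The grid may be coarser when the noise is stronger. Let $s_i(x)$ be the smallest
of the $n_i$ singular values of $\sigma_i(x)$. We call $\ell_i\in(0,1]$ a
\emph{$\tau$-admissible noise level} if
\begin{equation}\label{eq:level}
 \big\|(\ell_i-s_i(\xi(t)))_+\big\|\le\sqrt\tau
 \qquad\text{for all runs and all }t\ge0 .
\end{equation}
The level $\ell_i=\sqrt\tau$ is always admissible. The level $\ell_i=1/L$ is
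admissible if the noise of $i$ is \emph{uniformly nondegenerate}, by which we mean
that $s_i\ge1/L$ everywhere.

\section{Closed-Loop Equivalence}\label{sec:equiv}

A \emph{copy} of a run is a run with the same joint law of states and inputs.

\begin{definition}\label{def:equiv}
Let $\eps_i>0$ for $i\in I$. A $\tau$-run of $\Sigma$ and a run of $\hat\Sigma$ on
the same probability space are \emph{close} if, for all $i$, $k$ and
$t\in[k\tau,(k+1)\tau)$,
\[
 \|\xi_i(t)-H_i(\hat x_{k,i})\|\le\eps_i
 \qquad\text{and}\qquad |u_{k,i}-\hat u_{k,i}|\le\eps_i\quad\text{a.s.}
\]
The two runs may have different filtrations. We say that $\hat\Sigma$ is
\emph{equivalent to $\Sigma$ with precision $(\eps_i)_{i\in I}$} if for every
$a\in X_0$ there is an abstract state $\hat a$ such that
\begin{enumerate}[(a)]
\item every run of $\hat\Sigma$ from $\hat a$ has a copy that is close to some
$\tau$-run of $\Sigma$ from $a$; and
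\item every $\tau$-run of $\Sigma$ from $a$ has a copy that is close to some run
of $\hat\Sigma$ from $\hat a$.
\end{enumerate}
If all $\eps_i$ equal $\eps$, we say that $\hat\Sigma$ is
\emph{$\eps$-equivalent} to $\Sigma$.
\end{definition}

Part (a) says that abstract controllers can be refined, and part (b) says that no
concrete controller with period $\tau$ is lost. The product relation of
\cite[Thm.~5.6]{MSSM} gives such two-sided, componentwise matching of states for
deterministic input sequences and at the sampling instants.
Def.~\ref{def:equiv} asks for it under feedback and at all times.

The standard way to compare two stochastic systems is to couple their next steps
given their joint past, as is done with simulation functions and lifted relations
\cite{HSA,LSZ,NSZ,NZ}. The rounding errors then accumulate like a martingale, and
this is expensive.

\begin{proposition}\label{prop:barrier}
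Let $\Sigma$ be the single system $d\xi=-\xi\,dt+dB$ in $\R^n$, with one input
value and $\xi(0)=0$. Suppose that $\xi$ is close, with precision $\eps$, to a run
of a finite abstraction with filtration $(\cA_k)$. Suppose also that, for all $k$,
the state $\xi(k\tau)$ is $\cA_k$-measurable and the increments of $B$ after time
$k\tau$ are independent of $\cA_k$. Then $\#\hat X\ge c\,\eps^{-2n}$ whenever
$\eps\le c$, where $c>0$ depends only on $n$.
\end{proposition}

We avoid this cost by cutting each noise increment in two. Call
$\Gamma=z_0+T\Z^r$ \emph{$\tau$-fine} if $r\le L$ and $T$ is invertible with
Euclidean operator norm at most $(\log(1/\tau))^{-1/2}$. Translates of a
$\tau$-fine set are $\tau$-fine. Let $D_v(\Gamma)$ be the law on $\Gamma$ with
weights proportional to $g_v$. A density $p$ is \emph{near} $g_v$ if
$|p/g_v-1|\le C\tau^4$ everywhere.

\begin{lemma}[cf.\ \cite{MR,Regev,Peikert}]\label{lem:split}
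Let $\tau\le1/C$ and let $\Gamma$ be $\tau$-fine.
\begin{enumerate}[(i)]
\item There is a density $p_\Gamma$ near $g_{1/2}$ such that, if $P\sim p_\Gamma$
and $Q\sim D_{1/2}(\Gamma-P)$ given $P$, then $P+Q\sim D_1(\Gamma)$.
\item If $Q\sim D_{1/2}(\Gamma)$ and $P'\sim g_{1/2}$ are independent, then $Q+P'$
has a density near $g_1$.
\item If $Z\sim p_\Gamma$ or $Z\sim D_{1/2}(\Gamma)$, then $|\EE Z|\le C\tau^4$
and $\EE|Z|^4\le C$.
\end{enumerate}
\end{lemma}

Consider an alternating sequence $P_0,Q_0,P_1,Q_1,\dots$ of such half steps. By
(i), the sums $P_k+Q_k$ are lattice increments, which can drive the abstraction.
By (ii), the sums $Q_k+P_{k+1}$ are almost exactly Gaussian, and can drive the
plant. The two sequences of partial sums differ only by half a step at each end,
so no rounding error accumulates. The system that lags by half a step chooses the
inputs, which are then nonanticipating for both. The abstraction lags in part (a)
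of Def.~\ref{def:equiv}, and the plant lags in part (b).

\section{Compositional Abstraction}\label{sec:comp}

\subsection{Simultaneous Approximation}

Our main result imposes one inequality per component.

\begin{theorem}\label{thm:main}
Let Assumps.~\ref{as:lip}--\ref{as:tail} hold. There is a constant $C_0$,
depending only on $L$, with the following property. Let $\eps_i\in(0,L]$,
$\bar\eps=\max_i\eps_i$, $0<\tau\le1/C_0$ and $R\ge1$ satisfy
\begin{equation}\label{eq:cond}
 \kappa_i\alpha_i(\eps_i^2)-\gamma_i\big((\eps_j^2)_{j\in\cN(i)}\big)
 \ge C_0\Big(\bar\eps\sqrt\tau+\frac{\vartheta(R)}{\tau}\Big)
 \qquad\text{for all }i\in I.
\end{equation}
Let $\ell_i$ be $\tau$-admissible noise levels, and choose
\begin{equation}\label{eq:par}
 \lambda_i=\frac{\ell_i\sqrt\tau}{\bar\eps},\qquad
 0<\eta_i\le\lambda_i\sqrt{\frac{\tau}{\log(1/\tau)}} .
\end{equation}
Then the Gaussian grid abstraction is equivalent to $\Sigma$ with precision
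$(\eps_i+C_0\sqrt\tau)_{i\in I}$.
\end{theorem}

\begin{remark}
The right side of \eqref{eq:cond} becomes arbitrarily small if one first takes
$\tau$ small and then $R$ large. So whenever
$\gamma_i((\eps_j^2)_j)<\kappa_i\alpha_i(\eps_i^2)$ for all $i$, every precision
strictly larger than $(\eps_i)$ is attained. The terms $h(\sigma,\tau)$ and
$\psi(\tau)$, which bound the error from below in \cite[Rem.~4.3]{MSSM}, have no
counterpart in this condition. Our gain is evaluated at squared errors and is
normalized differently from that in~\cite{MSSM}, so we do not claim a
term-by-term implication between the two inequalities.
\end{remark}

\begin{remark}
In the proof, $\hat a_i$ is a grid point nearest to $a_i$. Inputs are copied in
direction (a) and rounded in direction (b). Hence a controller that holds its
input for many steps is matched by one that does the same, and $\tau$ may be a
fraction of the actual control period.
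\end{remark}

\subsection{Size of the Local Abstractions}

\begin{corollary}\label{cor:size}
Let Assumps.~\ref{as:lip} and~\ref{as:lyap} and condition \eqref{eq:linear} hold.
Suppose that $|\sigma_i|\le L$ for all $i$, or that all runs satisfy
$|\xi_i(t)|\le L$ for all $i$ and $t$. Then for every $\eps\in(0,1/2)$ there is an
$\eps$-equivalent finite abstraction with $\tau=\eps^2/C$,
$\#\hat U_i\le(C/\eps)^{m_i}$ and
\[
 \#\hat X_i\le
 \begin{cases}
  \big(C\eps^{-2}\log(1/\eps)\big)^{n_i}&\text{for every }i,\\[2pt]
  \big(C\eps^{-1}\log(1/\eps)\big)^{n_i}&\text{for every $i$ with uniformly
  nondegenerate noise.}
 \end{cases}
\]
\end{corollary}

\subsection{Lower Bounds}

Let $\varsigma(x)=\min(|x|,1-|x|)_+$, and consider the cascade
\begin{equation}\label{eq:example}
 d\xi_1=(-\xi_1+\mu_1)\,dt,\qquad
 d\xi_2=(-2\xi_2+\xi_{1,1})\,dt+\varsigma(\xi_2)\,dB_2 .
\end{equation}
Here $\xi_1\in\R^n$ has first coordinate $\xi_{1,1}$, and $\xi_2\in\R$. We take
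$U_1=[-1,1]^n$, $U_2=\{0\}$, $X_0=[-1,1]^{n+1}$, $\cN(1)=\emptyset$ and
$\cN(2)=\{1\}$. As in~\cite{MSSM}, the coefficients vanish at the origin and the
runs stay in a compact set, namely $X_0$. Assump.~\ref{as:lyap} and condition
\eqref{eq:linear} hold with $V_i(z)=|z|_2^2$, $\kappa_i=2$, $\beta_i=1$,
$\gamma_1=0$ and $\gamma_{21}=1$. So Cor.~\ref{cor:size} applies.

\begin{theorem}\label{thm:lower}
Let $\hat\Sigma$ be any finite abstraction, with any sampling time, that is
$\eps$-equivalent to $\Sigma$.
\begin{enumerate}[(i)]
\item If $X_0=\prod_i[-1,1]^{n_i}$, then $\#\hat X_i\ge\eps^{-n_i}$ for all $i$.
\item If $\Sigma$ is the network \eqref{eq:example}, then
$\#\hat X_1\ge c\,(\eps^2\log(1/\eps))^{-n}$ whenever $\eps\le c$, where $c>0$
depends only on $n$.
\end{enumerate}
\end{theorem}

Part (ii) assumes no grid structure. It does use that inputs are matched, that the
components share a sampling time, and that the error is also measured between
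samples.

\section{Conclusion}

Under a linear small-gain condition, and with bounded trajectories or bounded
diffusion, the networks considered here have compositional finite abstractions of
every precision. Their local size does not depend on the size of the network. The
optimal worst-case exponent is twice the local dimension in general, and equals
the local dimension for uniformly nondegenerate noise. We have not determined the
logarithmic factors, nor the optimal exponent for degenerate noise when only the
sampling instants count. As in~\cite{MSSM}, the guarantee is a moment bound at
each time rather than a bound on whole sample paths, and the diffusion does not
depend on the input.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Thm.~\ref{thm:main}}

We take $C_0$ large in terms of $L$. The constants $C$ below do not depend on
$C_0$. Since $\nabla V_i(0)=0$, convexity and Assump.~\ref{as:lyap}(i) show that
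$\nabla V_i$ is $C$-Lipschitz and that
\begin{equation}\label{eq:taylor}
 V_i(z+y)\le V_i(z)+\nabla V_i(z)\cdot y+\tfrac L2|y|^2,\qquad
 V_i(y)\le\tfrac L2|y|^2 .
\end{equation}
Hence the left side of \eqref{eq:cond} is at most $L^2\bar\eps^2/2$. It follows
that $\sqrt\tau\le\bar\eps$, $\lambda_i\le1$ and $\eta_i\le\sqrt\tau$. Formulas
without the index $i$ are read componentwise. By Minkowski's inequality and
Assump.~\ref{as:lip}, the coefficients are $L$-Lipschitz in the norm $\|\cdot\|_*$.
With Assump.~\ref{as:tail}, this gives
\begin{equation}\label{eq:holder}
 \|\xi(t)-\xi(s)\|_*\le C\sqrt\tau\qquad\text{for every run and }|t-s|\le\tau .
\end{equation}
Fix $a\in X_0$, and let $\hat a_i\in\hat X_i$ be nearest to $a_i$.

\medskip\noindent\emph{Step 1: The kernel in noise coordinates.}
For each abstract state $x$, fix a singular value decomposition
$\sigma_i(x)=O_1[\Lambda\ \ 0]O_2^T$. Let $\tilde\Lambda$ be $\Lambda$ with the
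diagonal entries below $\lambda_i$ raised to $\lambda_i$. Define the
$r_i\times r_i$ matrix
\[
 S_i(x)=\mathrm{Diag}\big(O_1\tilde\Lambda,\ \lambda_i\mathrm{Id}\big)\,O_2^T,
\]
and let $\tilde\sigma_i(x)$ consist of its first $n_i$ rows. Then
$S_iS_i^T=\mathrm{Diag}(A_i,\lambda_i^2\mathrm{Id})$, and $S_i^{-1}$ has operator
norm at most $1/\lambda_i$. By \eqref{eq:par}, the set
\[
 \Gamma_i(x,u)=\big\{\zeta\in\R^{r_i}:
 (x_i+\tau f_i(x,u),\,0)+\sqrt\tau\,S_i(x)\zeta\in\eta_i\Z^{r_i}\big\}
\]
is $\tau$-fine. If $\zeta\sim D_1(\Gamma_i(x,u))$, then
$x_i+\tau f_i(x,u)+\sqrt\tau\,\tilde\sigma_i(x)\zeta$ has the law
\eqref{eq:kernel}, because the weights factor over the two diagonal blocks.

Put $\chi=\sqrt\tau/\bar\eps\le1$. Since $\lambda_i=\chi\ell_i$,
\[
 |\tilde\sigma_i(x)-\sigma_i(x)|\le\sqrt{n_i}\,(\lambda_i-s_i(x))_+
 \le\sqrt{n_i}\,\chi\,(\ell_i-s_i(x))_+ .
\]
Also $|s_i(x)-s_i(x')|\le|\sigma_i(x)-\sigma_i(x')|$. So by \eqref{eq:level}, any
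random abstract state $x$ and any run satisfy
\begin{equation}\label{eq:floor}
 \|\tilde\sigma(x)-\sigma(x)\|_*\le C\chi\big(\sqrt\tau+\|x-\xi(t)\|_*\big).
\end{equation}

\medskip\noindent\emph{Step 2: The half steps.}
We construct $\sigma$-fields
$\cH_{-1}\subseteq\cA_0\subseteq\cH_0\subseteq\cA_1\subseteq\cdots$. Let
$\cH_{-1}$ be generated by independent uniform variables
$\theta_0,\theta_1,\dots$, which will randomize the controller. Let the
$Q_{-1,i}\sim g_{1/2}$ be independent of these and of each other, and let
$\hat x_0=\hat a$.

For $k\ge0$, let $\cA_k$ be generated by $\cH_{k-1}$ and $Q_{k-1}$. The state
$\hat x_k$ is $\cA_k$-measurable, and so is the input $\hat u_k$ specified in
Step~3. Put $\Gamma_{k,i}=\Gamma_i(\hat x_k,\hat u_{k,i})$. Each of the following
draws uses fresh randomness, independently over $i$.
\begin{enumerate}[1.]
\item Draw $(P_{k,i},P'_{k,i})$ from a maximal coupling of $p_{\Gamma_{k,i}}$ and
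$g_{1/2}$. Then $P'_k$ is independent of $\cA_k$ and has independent components.
\item Given $\cH_{k-1}$, the sums $Q_{k-1,i}+P'_{k,i}$ are independent over $i$.
Their conditional densities are near $g_1$ by Lemma~\ref{lem:split}(ii), and equal
to $g_1$ if $k=0$. Apply to each sum the transition kernel of a maximal coupling
of its conditional law with $g_1$, and call the result $G_{k,i}$. Then $G_k$ is a
standard Gaussian vector independent of $\cH_{k-1}$. Using an independent Brownian
bridge, extend it to a Brownian path $b_k$ on $[0,\tau]$ with
$b_k(\tau)=\sqrt\tau\,G_k$. Let $\cH_k$ be generated by $\cA_k$, $P_k$, $P'_k$ and
$b_k$.
\item Draw $Q_{k,i}\sim D_{1/2}(\Gamma_{k,i}-P_{k,i})$, and set
\[
 z_{k+1}=\hat x_k+\tau f(\hat x_k,\hat u_k)
 +\sqrt\tau\,\tilde\sigma(\hat x_k)(P_k+Q_k),\qquad \hat x_{k+1}=\Pi z_{k+1}.
\]
\end{enumerate}
By Lemma~\ref{lem:split}(i) and Step~1, $(\hat x_k,\hat u_k)$ is a run of the
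Gaussian grid abstraction for the filtration $(\cA_k)$. The path $b_k$ is
$\cH_k$-measurable and independent of $\cH_{k-1}$. For $k\ge0$,
Lemma~\ref{lem:split}(iii) gives
\begin{equation}\label{eq:mom}
 |\EE[P_{k,i}\mid\cA_k]|+|\EE[Q_{k,i}\mid\cH_k]|\le C\tau^4,\qquad
 \EE[|P_{k,i}|^4\mid\cA_k]+\EE[|Q_{k,i}|^4\mid\cH_k]\le C .
\end{equation}
Each of the two maximal couplings fails with conditional probability at most
$C\tau^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fix}
 \EE\big[|Q_{k,i}+P_{k+1,i}-G_{k+1,i}|^2\bigm|\cH_k\big]\le C\tau^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The two directions.}
Let $o=0$ for part (a) of Def.~\ref{def:equiv} and $o=1$ for part (b). Put
$t_k=(k+o)\tau$. For $k\ge-o$, let the increments of $B$ on $[t_k,t_{k+1}]$ be
those of $b_{k+1}$. For $t\in[t_k,t_{k+1})$, let $\mathcal F_t$ be generated by
$\cH_k$ and the restriction of $b_{k+1}$ to $[0,t-t_k]$. Then $B$ is a Brownian
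motion for $(\mathcal F_t)$.

In (a) we are given an abstract run. Its conditional law of $\hat u_k$ given
$\hat x_0,\dots,\hat x_k$ and $\hat u_0,\dots,\hat u_{k-1}$ can be realized as a
measurable function of these variables and $\theta_k$. We define $\hat u_k$ by
this function and set $u_k=\hat u_k$. By induction, the run of Step~2 is a copy of
the given one.

In (b) we are given a $\tau$-run. Its conditional law of $u_k$, given the first
$k$ Brownian segments and $u_0,\dots,u_{k-1}$, can be realized in the same way. We
use it to define $u_k$ as a function of $b_0,\dots,b_{k-1}$, $u_0,\dots,u_{k-1}$
and $\theta_k$. Thus $u_k$ is $\cH_{k-1}$-measurable. Let $\hat u_{k,i}$ be a point
of $\hat U_i$ nearest to $u_{k,i}$. The pair $(B,u)$ has the same law as in the
given run. By pathwise uniqueness, solving \eqref{eq:sde} yields a copy of that
run.

In both cases $|u_{k,i}-\hat u_{k,i}|\le\sqrt\tau$. The input on $[t_k,t_{k+1})$
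is $u_{k+o}$, which is $\cH_k$-measurable. So the solution $\xi$ of \eqref{eq:sde}
from $a$ is a $\tau$-run.

\medskip\noindent\emph{Step 4: The invariant.}
Define the $\cH_k$-measurable variables
\[
 v_k=o\,\tau f(\hat x_k,\hat u_k)+\sqrt\tau\,\tilde\sigma(\hat x_k)P_k,
 \qquad y_k=\hat x_k+v_k .
\]
With $M_{k,i}=1+\sum_jL_{ij}|\hat x_{k,j}|$, the bounds \eqref{eq:mom} give
\begin{equation}\label{eq:v}
 \EE[|v_{k,i}|^4\mid\cA_k]\le C\tau^2M_{k,i}^4,\qquad
 \|v_k\|_*\le C\sqrt\tau\,(1+\|\hat x_k\|_*).
\end{equation}
We prove by induction on $k\ge0$ that
\begin{equation}\label{eq:inv}
 \EE V_i\big(y_{k,i}-\xi_i(t_k)\big)\le\alpha_i(\eps_i^2)
 \qquad\text{for all }i .
\end{equation}
For $k=0$, the left side is at most $C\tau$ by \eqref{eq:taylor},
\eqref{eq:holder} and \eqref{eq:v}. The right side is at least $C_0\tau/L$ by
\eqref{eq:cond}. This settles the base case.

Assume \eqref{eq:inv} for some $k$. Jensen's inequality gives
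$\|y_{k,i}-\xi_i(t_k)\|\le\eps_i$, so $\|y_k\|_*\le2L$. As $\tau$ is small,
\eqref{eq:v} implies $\|\hat x_k\|_*\le C$. Hence
$\|z_{k+1}-\hat x_k\|_*\le C\sqrt\tau$. With Lemma~\ref{lem:clip}, and then
\eqref{eq:floor}, we obtain
\begin{equation}\label{eq:near}
 \|\hat x_l-y_k\|_*\le C\sqrt\tau,\qquad
 \|\tilde\sigma(\hat x_l)-\sigma(y_k)\|_*\le C\sqrt\tau,
 \qquad l\in\{k,k+1\}.
\end{equation}
For the second bound we used $\|\hat x_l-\xi(t_k)\|_*\le C\bar\eps$ and
$\chi\bar\eps=\sqrt\tau$. Steps 5--7 now establish \eqref{eq:inv} for $k+1$.

\medskip\noindent\emph{Step 5: Contraction along exact solutions.}
Let $\xi'$ solve \eqref{eq:sde} on $[t_k,t_{k+1}]$ from $\xi'(t_k)=y_k$, with the
same input and Brownian motion as $\xi$. Put $e=\xi'-\xi$. The It\^o isometry and
Gronwall's lemma, applied to $\|\cdot\|_*^2$, give
\begin{equation}\label{eq:short}
 \|\xi'(t)-y_k\|_*\le C\sqrt\tau,\qquad
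 \|e(t)-e(t_k)\|_*\le C\bar\eps\sqrt\tau
 \qquad(t_k\le t\le t_{k+1}).
\end{equation}
It\^o's formula applies to $V_i(e_i)$, with integrands equal to zero on
$\{e_i=0\}$. To see this, mollify $V_i$ and pass to the limit. The Hessians stay
bounded and converge away from $0$, and the quadratic variation of a continuous
semimartingale does not charge its zero set. So $\phi_i(t)=\EE V_i(e_i(t))$ is
absolutely continuous. By Assump.~\ref{as:lyap} and Jensen's inequality,
\[
 \phi_i'\le-\kappa_i\phi_i
 +\gamma_i\big((\alpha_j^{-1}(\phi_j))_{j\in\cN(i)}\big)\qquad\text{a.e.}
\]
Let $\Delta>0$ denote the right side of \eqref{eq:cond}. The bound on $\phi_i'$ is
continuous in $t$. It is at most $-\Delta$ at any time when
$\phi_j\le\alpha_j(\eps_j^2)$ for all $j$, with equality for $j=i$. Since $I$ is
finite, the inequalities $\phi_j\le\alpha_j(\eps_j^2)$ therefore persist on the
whole interval. Consequently
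$\phi_i'\le-\kappa_i(\phi_i-\alpha_i(\eps_i^2))-\Delta$. Integrating, and using
$\kappa_i\tau\le1$, we get
\begin{equation}\label{eq:contr}
 \EE V_i(e_i(t_{k+1}))\le\alpha_i(\eps_i^2)-\Delta\tau/2 .
\end{equation}

\medskip\noindent\emph{Step 6: The local error.}
Write
\[
 \xi'(t_{k+1})=y_k+\tau f(y_k,u_{k+o})+\sqrt\tau\,\sigma(y_k)G_{k+1}+\rho .
\]
By \eqref{eq:short}, the remainder $\rho$ is the sum of a time integral of norm at
most $C\tau^{3/2}$ and a stochastic integral of norm at most $C\tau$. The latter
has mean zero given $\cH_k$. On the abstract side, the definitions give
\[
 z_{k+1}+v_{k+1}=y_k+\tau f(\hat x_{k+o},\hat u_{k+o})
 +\sqrt\tau\,\tilde\sigma(\hat x_k)Q_k
 +\sqrt\tau\,\tilde\sigma(\hat x_{k+1})P_{k+1}.
\]
The difference $J=z_{k+1}+v_{k+1}-\xi'(t_{k+1})$ is therefore
\begin{align*}
 J={}&\tau\big[f(\hat x_{k+o},\hat u_{k+o})-f(y_k,u_{k+o})\big]
      +\sqrt\tau\,\sigma(y_k)\big[Q_k+P_{k+1}-G_{k+1}\big]\\
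     &+\sqrt\tau\big[\tilde\sigma(\hat x_k)-\sigma(y_k)\big]Q_k
      +\sqrt\tau\big[\tilde\sigma(\hat x_{k+1})-\sigma(y_k)\big]P_{k+1}-\rho .
\end{align*}
The first two terms have norm at most $C\tau^{3/2}$, by \eqref{eq:near} and
\eqref{eq:fix}. In the third term the bracket is $\cH_k$-measurable, and in the
fourth it is $\cA_{k+1}$-measurable. By \eqref{eq:mom} and \eqref{eq:near}, these
two terms have norm at most $C\tau$, and their conditional means given $\cH_k$
have norm at most $C\tau^5$. Hence
\[
 \|J\|_*\le C\tau,\qquad \|\EE[J\mid\cH_k]\|_*\le C\tau^{3/2}.
\]
Since $e(t_k)$ is $\cH_k$-measurable, \eqref{eq:short} yields
\[
 \EE\big[\nabla V_i(e_i(t_{k+1}))\cdot J_i\big]
 \le C\|e_i(t_k)\|\,\|\EE[J_i\mid\cH_k]\|
 +C\|e_i(t_{k+1})-e_i(t_k)\|\,\|J_i\|\le C\bar\eps\tau^{3/2}.
\]
Put $w=\xi(t_{k+1})-v_{k+1}$, so that $z_{k+1}-w=e(t_{k+1})+J$. By
\eqref{eq:taylor}, \eqref{eq:contr} and $\tau^2\le\bar\eps\tau^{3/2}$,
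\begin{equation}\label{eq:pre}
 \EE V_i(z_{k+1,i}-w_i)\le\alpha_i(\eps_i^2)-\Delta\tau/2+C\bar\eps\tau^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 7: Truncation.}
If $|w_i|>2R$, then the larger of $|\xi_i(t_{k+1})|$ and $|v_{k+1,i}|$ is at least
$|w_i|/2>R$. Therefore
\[
 \EE\big[|w_i|^2\mathbf 1\{|w_i|>2R\}\big]
 \le4\vartheta(R)+4R^{-2}\,\EE|v_{k+1,i}|^4\le4\vartheta(R)+C\tau^2 .
\]
The last step uses \eqref{eq:v} together with $M_{k+1,i}\le CR$ and
$\|M_{k+1,i}\|\le C$. Now $y_{k+1}-\xi(t_{k+1})=\Pi z_{k+1}-w$. So
Lemma~\ref{lem:clip} and \eqref{eq:pre} give
\[
 \EE V_i\big(y_{k+1,i}-\xi_i(t_{k+1})\big)
 \le\alpha_i(\eps_i^2)-\Delta\tau/2+C\big(\bar\eps\tau^{3/2}+\vartheta(R)\big).
\]
For $C_0\ge2C$ this is at most $\alpha_i(\eps_i^2)$, which completes the
induction.

Finally, let $t\in[k\tau,(k+1)\tau)$. Then $|t-t_k|\le\tau$, and
\eqref{eq:holder}, \eqref{eq:inv} and \eqref{eq:near} give
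$\|\xi_i(t)-\hat x_{k,i}\|\le\eps_i+C\sqrt\tau$. The inputs differ by at most
$\sqrt\tau$. This proves both parts of Def.~\ref{def:equiv}. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}

(i) Closeness at $t=0$ shows that the cubes of radius $\eps$ around the points of
$H_i(\hat X_i)$ cover $[-1,1]^{n_i}$. The claim follows by comparing volumes.

\smallskip
(ii) Here the constants depend only on $n$, and $\eps$ is small. Put
$K=\#\hat X_1$.

\medskip\noindent\emph{Step 1: The sampling time is small.}
Take an initial state with $a_2=1/2$ and a pair of close runs. The abstract output
is constant on $[0,\tau)$, so $\|\xi_2(t)-1/2\|\le2\eps$ for $t<\tau$. The drift
is bounded on $X_0$, and $\varsigma$ is Lipschitz with $\varsigma(1/2)=1/2$. So the
It\^o isometry gives $\|\xi_2(t)-1/2\|\ge\sqrt t/2-Ct$ for $t\le1$. Hence
$\tau\le64\eps^2$.

\medskip\noindent\emph{Step 2: Component 1 must add a stream of numbers.}
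Let $\Theta\ge64$ be a constant to be chosen. Take a multiple $h$ of $\tau$ with
\[
 \Theta\eps^2\log(1/\eps)\le h\le2\Theta\eps^2\log(1/\eps),
\]
and put $m=\lfloor1/h\rfloor$, so that $1/2\le mh\le1$. Let $Z_0$ be uniform on
$[-1,1]^n$. Independently of it, let $\zeta_1,\zeta_2,\dots$ be independent with
density
\[
 q(x)=h^{-n}\prod_{l=1}^n\cos^2\Big(\frac{\pi x_l}{2h}\Big),\qquad x\in[-h,h]^n,
\]
and put $Z_j=Z_0+\zeta_1+\dots+\zeta_j$. On $[(j-1)h,jh)$, apply the input
$\zeta_j/(e^{jh}-e^{(j-1)h})$, which lies in $U_1$. From the initial state
$(Z_0,0)$, this gives $e^{jh}\xi_1(jh)=Z_j$.

By Def.~\ref{def:equiv}(b), $\hat U_1$ is an $\eps$-net of $U_1$. Round the above
inputs to $\hat U_1$, and round $(Z_0,0)$ to a point $a$ of a finite $\eps$-net of
$X_0$. Run the abstraction from the corresponding $\hat a$ with the rounded
inputs. For $j\ge1$, let $N_j$ be the state of its first component at time $jh$.
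Put $N_0=Z_0$.

Apply Def.~\ref{def:equiv}(a) to each of the finitely many pairs of a rounded
initial state and an input word. The matching concrete run starts within $\eps$ of
$(Z_0,0)$, and its inputs are within $2\eps$ of the unrounded ones. So its first
component at time $mh$ is within $2\eps$ of $e^{-mh}Z_m$. It follows that
\begin{equation}\label{eq:sum}
 \EE\big|Z_m-e^{mh}H_1(N_m)\big|_2^2\le C\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The errors are orthogonal.}
Let $Y_j=\EE[Z_j\mid N_j]$ and $E_j=Y_{j-1}+\zeta_j-Y_j$. Then $Y_0=Z_0$, and $Y_j$
takes at most $K$ values for $j\ge1$. Component 1 has no neighbors, so $N_j$ is
generated from $N_{j-1}$, $\zeta_j$ and fresh randomness. Hence
\[
 \EE[Z_{j-1}-Y_{j-1}\mid N_{j-1},\zeta_j,N_j]=0 .
\]
The two terms of $Z_j-Y_j=(Z_{j-1}-Y_{j-1})+E_j$ are thus orthogonal, and
$\EE[E_j\mid N_j]=0$. By \eqref{eq:sum},
\begin{equation}\label{eq:budget}
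 \sum_{j=1}^m\EE|E_j|_2^2=\EE|Z_m-Y_m|_2^2\le C\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 4: Small errors force many states.}
Fix $k\in\{1,\dots,m\}$. Let $F$ be the union of the cubes of radius $2h$ around
the values of $Y_k$. For $0\le j\le k$, define
\[
 \psi_j(y)=\int\mathbf 1_F(y+x)\,q^{*(k-j+2)}(x)\,dx ,
\]
where $q^{*r}$ is the $r$-fold convolution of $q$. Then $\psi_k(Y_k)=1$, while
$\EE\psi_0(Y_0)\le2^{-n}\mathrm{vol}(F)\le K(2h)^n$.

The density $q$ is $C^1$, and each score $\partial_lq/q$ has mean zero and
variance $\pi^2/h^2$ under $q$. The score of a sum of $r$ independent copies is
the conditional expectation, given the sum, of the average of their scores. So
$\int|\partial_lq^{*r}|\le\pi/(h\sqrt r)$. For $r\ge2$, write
$q^{*r}=q^{*\lfloor r/2\rfloor}*q^{*\lceil r/2\rceil}$ and place one derivative on
each factor. This shows that all second derivatives of $\psi_j$ are bounded by
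$C/(h^2(k-j+2))$.

Since $\zeta_j$ is independent of $Y_{j-1}$, we have
$\EE\psi_{j-1}(Y_{j-1})=\EE\psi_j(Y_j+E_j)$. Expand around $Y_j$. The linear term
has mean zero because $\EE[E_j\mid N_j]=0$. Summing over $j$ gives
\[
 1-K(2h)^n\le\frac C{h^2}\sum_{j=1}^k\frac{\EE|E_j|_2^2}{k-j+2}.
\]
Average over $k\in\{1,\dots,m\}$ and use \eqref{eq:budget}:
\[
 1-K(2h)^n\le\frac{C\eps^2\log(m+1)}{mh^2}\le\frac{C\eps^2\log(1/\eps)}{h}
 \le\frac C\Theta .
\]
The last constant does not depend on $\Theta$. For $\Theta\ge2C$ we obtain
$K\ge\frac12(2h)^{-n}$, as claimed. \qed

\subsection{Proof of other statements}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix a run, and let $F_i=V_i(\xi_i)/\beta_i\ge|\xi_i|^2$. Apply
Assump.~\ref{as:lyap}(iii) with $x'=0$ and drop its trace term, which is
nonnegative. Since $f_i(0,u)$, $\sigma_i$ and $\nabla^2V_i$ are bounded, the drift
of $V_i(\xi_i)$ is at most
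$-\kappa_i\beta_iF_i+\sum_j\gamma_{ij}F_j+C(1+\sqrt{F_i})$. Its quadratic
variation grows at a rate of at most $CF_i$. All moments of $\xi$ are finite on
bounded time intervals, so for $p\ge2$,
\[
 \frac d{dt}\EE F_i^p\le\frac p{\beta_i}\,
 \EE\Big[F_i^{p-1}\Big(-\kappa_i\beta_iF_i+\sum_j\gamma_{ij}F_j
 +C\sqrt{F_i}+Cp\Big)\Big].
\]
Let $M=C'p$, where $C'$ is large in terms of $L$, so that $F_i(0)<M$ for all $i$.
Suppose that $\max_i\|F_i\|_p$ reaches $M$ for the first time, at an index $i$. By
H\"older's inequality and \eqref{eq:linear}, the expectation on the right is then
at most $M^{p-1}(-M/L+C\sqrt M+Cp)<0$. It is also negative shortly before that
time, which is a contradiction. Thus $\|F_i(t)\|_p\le C'p$ for all $p\ge2$ and all
$t$. Summing the exponential series gives $\EE\exp(|\xi_i(t)|^2/C)\le C$, and the
bound on $\vartheta$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
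We may assume $|z|>5LR$. Rounding moves a point by at most $\eta_i/2$. Hence
$|\Pi_iz|\le5LR$ and
$|\Pi_iz-z|\le|z|-5LR+6L\eta_i\le|z-x|+6L\eta_i$.

Let $t=1-5L(R-\eta_i)/|z|$, which lies in $[\eta_i/R,1]$. Then $\Pi_iz=(1-t)z+tp$
for some $p$ with $|p|\le R$. If $|w|\le2R$, then \eqref{eq:taylor} and the
convexity of $\alpha_i$ give
\[
 V_i(p-w)\le9LR^2\le\alpha_i(9L^2R^2)\le V_i(z-w).
\]
As $V_i$ is convex, this implies $V_i(\Pi_iz-w)\le V_i(z-w)$. If $|w|>2R$, then
$V_i(\Pi_iz-w)\le\frac L2(5LR+|w|)^2\le C|w|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For $v\ge1/4$ and any $y$, Poisson summation gives
\begin{equation}\label{eq:poisson}
 \Big||\det T|\sum_{z\in\Gamma}g_v(z-y)-1\Big|
 \le\sum_{k\in\Z^r\setminus\{0\}}e^{-2\pi^2v|T^{-T}k|_2^2}
 \le\sum_{k\in\Z^r\setminus\{0\}}\tau^{\pi^2|k|_2^2/2}\le C\tau^4 .
\end{equation}

(i) Let $(P,\zeta)\in\R^r\times\Gamma$ have joint density
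$g_{1/2}(y)g_{1/2}(z-y)/\sum_{z'\in\Gamma}g_1(z')$ at $(y,z)$. Since
$g_{1/2}*g_{1/2}=g_1$, this is a probability density and $\zeta\sim D_1(\Gamma)$.
Given $P$, the difference $\zeta-P$ has law $D_{1/2}(\Gamma-P)$. Let $p_\Gamma$ be
the density of $P$. It is near $g_{1/2}$ by \eqref{eq:poisson}.

(ii) We have $g_{1/2}(z)g_{1/2}(y-z)=g_1(y)g_{1/4}(z-y/2)$. So the density of
$Q+P'$ is
\[
 g_1(y)\,\frac{\sum_{z\in\Gamma}g_{1/4}(z-y/2)}{\sum_{z\in\Gamma}g_{1/2}(z)},
\]
which is near $g_1$ by \eqref{eq:poisson}.

(iii) A density near $g_{1/2}$ or $g_1$ has mean at most $C\tau^4$ in norm and a
bounded fourth moment. This covers $p_\Gamma$. For $D_{1/2}(\Gamma)$, write
$Q=(Q+P')-P'$ and use (ii).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:barrier}]
The constants depend only on $n$, and $\eps$ is small. Put $K=\#\hat X$. For
$t<\tau$ we have $(1-e^{-2t})/2\le\|\xi(t)\|^2\le4\eps^2$, so $\tau\le C\eps^2$.
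Choose an integer $l$ such that $h=l\tau$ lies in $[\eps^2,C\eps^2]$, and let
$m=\lfloor1/h\rfloor$. For $j\le m$, put
\[
 Z_j=e^{jh}\xi(jh),\qquad Y_j=\EE\big[e^{mh}H(\hat x_{ml})\bigm|\cA_{jl}\big],
 \qquad E_j=Z_j-Y_j .
\]
By the Markov property, $Y_j$ takes at most $K$ values. The increment
$Z_{j+1}-Z_j$ is independent of $\cA_{jl}$ and has a density $g_{v_j}$ with
$v_j\ge h$. So $(E_j)$ is a martingale, and $\EE|E_m|_2^2\le C\eps^2$. In
particular, for a suitable constant $C_1$, each event
$\Omega_j=\{|E_j|\le C_1\eps\}$ has probability at least $1/2$.

Let $m/2\le j<m$. Then the density of $Z_j$ is bounded by $C$. The function
$\bar g(x)=\sup_{|d|\le C_1\eps}g_{v_j}(x+d)$ has integral at most $C$, because
$v_j\ge\eps^2$. Hence the law of $Z_{j+1}-E_j$, restricted to $\Omega_j$, has
density
\[
 \EE\big[\mathbf 1_{\Omega_j}\,g_{v_j}(y-Z_j+E_j)\big]\le\EE\,\bar g(y-Z_j)\le C .
\]
With probability at least $1/4$, the point $Z_{j+1}-E_j$ is therefore at distance
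at least $K^{-1/n}/C$ from every value of $Y_{j+1}$. Since
$E_{j+1}-E_j=(Z_{j+1}-E_j)-Y_{j+1}$, we get
$\EE|E_{j+1}-E_j|_2^2\ge K^{-2/n}/C$. Summing these orthogonal increments gives
$mK^{-2/n}\le C\eps^2$. As $m\ge\eps^{-2}/C$, the claim follows.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:size}]
In both cases $\vartheta(R)\le Ce^{-R^2/C}$, by Lemma~\ref{lem:tail} or trivially.
Enlarge $L$ so that Assump.~\ref{as:tail} holds. Take $\eps_i=\eps/2$ and
$\sqrt\tau=\eps/(4LC_0)$. By \eqref{eq:linear}, the left side of \eqref{eq:cond}
is at least $\eps^2/(4L)$, while $C_0\bar\eps\sqrt\tau=\eps^2/(8L)$. The choice
$R=C\sqrt{\log(1/\eps)}$ makes $C_0\vartheta(R)/\tau\le\eps^2/(8L)$. So
Thm.~\ref{thm:main} applies, and its precision is at most $\eps$.

With equality in \eqref{eq:par}, we have
$\eta_i\ge\ell_i\eps/(C\sqrt{\log(1/\eps)})$, and therefore
\[
 \#\hat X_i\le\Big(\frac{10LR}{\eta_i}+1\Big)^{n_i}
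 \le\Big(\frac{C\log(1/\eps)}{\ell_i\,\eps}\Big)^{n_i}.
\]
Take $\ell_i=1/L$ for the components with uniformly nondegenerate noise, and
$\ell_i=\sqrt\tau$ for the others. The bound on $\#\hat U_i$ holds because
$\hat U_i$ is a $\sqrt\tau$-separated subset of $[-L,L]^{m_i}$.
\end{proof}

\end{document}
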